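# Which Policy Does Over-the-air Federated Policy Gradient Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated policy gradient is known to reduce the average squared gradient norm down to an error floor attributed to the channel. In this paper, we determine the policy that it produces. For tabular softmax policies and any constant step size, the policy almost surely fails to converge, but it converges in distribution to a random deterministic policy. The average squared gradient norm has no floor: it is of order $K^{-1/2}$ after $K$ rounds, even if the agents transmit nothing. The floor lies in the optimality gap. For episodic problems with reachable states and a unique optimal policy, it equals $(\sigma^2/N)^{(\kappa+o(1))NM/(2\alpha)}$ as $N/\sigma^2\to\infty$. Here $N$ is the number of agents, $M$ the batch size, $\alpha$ the step size, $\sigma^2$ the noise power, and $\kappa$ an explicit function of the fading and loss distributions. For strong noise and small steps, the limit is a Gibbs distribution.

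**Index Terms:** Over-the-air aggregation, softmax policy gradient, error floor, diversity order, skew Brownian motion.

## I. Introduction

In reinforcement learning (RL), an agent seeks a good policy for an unknown Markov decision process (MDP). Policy gradient (PG) methods adjust the policy parameters along a gradient estimated from trajectories, using REINFORCE [1] or G(PO)MDP [2]. With softmax policies, these methods do not need a decreasing step size. Mei et al. [3] proved convergence to the optimum for every constant step size in bandits, and Robertson et al. [4] extended this to finite-horizon MDPs.

Federated RL divides the sampling among $N$ agents. With over-the-air aggregation [5], the agents transmit at the same time, and the controller receives a faded and noisy sum of their estimates. Yang, Huang, Dey and Shi [6] introduced the resulting PG algorithm. Under a step size restriction, they bounded its average squared gradient norm by $\mathcal O(1/K)$ plus channel terms that do not decrease with the number of rounds $K$. Jang et al. [7] recently obtained a linear speedup for a sketched natural PG variant.

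These results do not say which policy the algorithm of [6] ends up using. Near a deterministic softmax policy, both the gradient and its sampling noise vanish, while the receiver noise does not. The analyses of [3], [4] therefore do not apply. Stationary distribution arguments do not apply either, because nothing confines the parameters.

The closest work on such dynamics concerns diffusions and perturbed random walks. The step size of PG was interpreted as a temperature in [8]. Langevin diffusions with non-normalizable Gibbs measures were studied for asymptotically flat potentials in [9] and under Polyak–Łojasiewicz conditions in [10]. Lattice walks perturbed near one point or one hyperplane are known to converge to skew Brownian motions [11]–[13]. Our process is a discrete-time chain that need not be reversible, and it is perturbed along many intersecting hyperplanes.

In this paper, we analyze the unmodified algorithm of [6] with tabular softmax policies. We make three contributions:

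- We identify the limit distribution of the policy for every finite MDP, step size, batch size and number of agents.
- We prove that the stationarity measure of [6] has exact order $K^{-1/2}$, so that it has no floor and does not certify learning.
- We find the exact exponent of the floor of the optimality gap. At fixed noise power the floor is $e^{-\Theta(N\log N)}$, and at fixed $N$ it is a power of the noise level. We also derive a Gibbs law for strong noise.

We borrow the martingale identification of skew limits from [12], [13]. We also use invariant measures on boundary faces, as in stochastic persistence [14], the splitting technique of [15], and the adjustment coefficients of ruin theory [16].

Section II describes the model and Section III states the results. Section IV evaluates the exponent for three channels, and Section V concludes. The proofs are in the appendices.

*Notations:* $x^\pm=\max(\pm x,0)$. The letters $c,C$ denote positive constants that may change between occurrences. We write $a\asymp b$ if $a$ equals $b$ times a factor in $[c,C]$. Convergence in distribution is denoted by $\Rightarrow$.

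## II. Problem Formulation

### A. Federated Reinforcement Learning

Each of $N$ agents samples from the same MDP. It has a finite state space $\mathcal S$, a finite action space $\mathcal A$ of size $A\ge2$, a horizon $T$, a discount factor $\gamma\in(0,1)$, and a loss $l:\mathcal S\times\mathcal A\to[0,\bar l]$. Let $\Pi$ be the compact set of policies $\pi(a|s)$, and let $\mathcal D\subset\Pi$ be the deterministic ones. For $\pi\in\mathcal D$, we write $\pi(s)$ for the action taken at $s$. The agents wish to minimize

$$J(\pi)=\mathbb E_\pi\Big[\sum_{t=0}^T\gamma^t l(s_t,a_t)\Big].$$

### B. Policy Gradient

We use the softmax policy $\pi(a|s;\theta)\propto e^{\theta_{s,a}}$, where $\theta\in\mathbb R^d$ and $d=|\mathcal S|A$. It satisfies the assumptions of [6]. The symbol $\nabla J$ always denotes the gradient in $\theta$. Agent $i$ draws $M$ independent trajectories and forms the unbiased G(PO)MDP estimate

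$$[\hat\nabla J_i]_{s,a}=\frac1M\sum_{m=1}^M\sum_{t=0}^T\mathbf 1\{s_t^{i,m}=s\}\big(\mathbf 1\{a_t^{i,m}=a\}-\pi(a|s)\big)\sum_{t'=t}^T\gamma^{t'}l(s_{t'}^{i,m},a_{t'}^{i,m}).\tag{1}$$

### C. Over-the-air Aggregation

Let $h_{i,k}$ be the channel gains and $n_k\sim\mathcal N(0,\sigma^2I_d)$ the receiver noise. Starting from any $\theta^0\in\mathbb R^d$, Algorithm 2 of [6] performs

$$\theta^{k+1}=\theta^k-\frac\alpha N\Big(\sum_{i=1}^Nh_{i,k}\hat\nabla J_i(\theta^k)+n_k\Big)=\theta^k+u_k+\varsigma\xi_k.\tag{2}$$

Here $u_k$ is the gradient term, $\varsigma=\alpha\sigma/N$, and $\xi_k$ is standard Gaussian. The policy $\pi^k=\pi(\cdot|\cdot;\theta^k)$ obeys

$$\pi^{k+1}(a|s)\propto\pi^k(a|s)\exp\big([u_k+\varsigma\xi_k]_{s,a}\big).\tag{3}$$

Equations (1) and (3) define a Markov chain on all of $\Pi$, which preserves the support of each $\pi(\cdot|s)$. We denote its transition operator, and that of (2), by $P$.

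Two policies $\pi,\pi'\in\mathcal D$ are *neighbors* if they differ at exactly one state. Their *edge* $\{q\pi+(1-q)\pi':0<q<1\}$ is invariant under (3). Let $Q$ be the transition operator on this edge in the coordinate $x=\log(q/(1-q))$. A measurable function $f$ on $\mathbb R$ has *slopes* $(c_+,c_-)$ if $f(x)-c_+x^++c_-x^-$ is bounded.

## III. Main Results

The first assumption is in force throughout. It covers Rayleigh, Rician, Nakagami-$m$ and bounded fading.

**Assumption 1.** *We have $\alpha,\sigma>0$. The gains are i.i.d. copies of a variable $h$ with mean $m_h$, variance $\sigma_h^2$, and $\mathbb Ee^{r|h|}<\infty$ for all $r$. In each round, the gains, the noise and the trajectories are drawn independently given the current policy.*

The second assumption is used only for the exponent of the floor.

**Assumption 2.** *We have $h\ge0$, $m_h>0$ and $l>0$. The state records the time, that is, $\mathcal S$ is a disjoint union of layers $\mathcal S_0,\dots,\mathcal S_T$ with $s_t\in\mathcal S_t$. Every policy visits every state with positive probability, and every state $s$ has a unique optimal action $\pi^*(s)$.*

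Under Assumption 2, for $s\in\mathcal S_t$ let $R_{s,a}$ be the random loss $\sum_{t'\ge t}\gamma^{t'}l(s_{t'},a_{t'})$ obtained by taking $a$ at $s$ and then following $\pi^*$. Put $R_s^*=R_{s,\pi^*(s)}$. For $b\ne\pi^*(s)$, let $\Delta_{s,b}=\mathbb ER_{s,b}-\mathbb ER_s^*>0$. With $h$ independent of these losses, define

$$\psi_+(v)=\mathbb Ee^{-vhR_{s,b}}-1+vm_h\mathbb ER_s^*,\qquad \psi_-(v)=\mathbb Ee^{vhR_s^*}-1-vm_h\mathbb ER_{s,b}.\tag{4}$$

Both functions are strictly convex, vanish at $0$ with derivative $-m_h\Delta_{s,b}$, and tend to infinity as $v\to\infty$. Each therefore has a unique positive root $v_\pm$. Set

$$\kappa_{s,b}=v_++v_-,\qquad \kappa=\min_{s,\;b\ne\pi^*(s)}\kappa_{s,b}.$$

We need three lemmas. The first shows that the policy is nearly deterministic in most rounds. Let $\chi_s(\pi)=(1-\max_a\pi(a|s))^{1/4}$.

**Lemma 1.** *For each state $s$, the averages $\frac1n\sum_{k<n}P^k\chi_s$ tend to zero uniformly on $\Pi$. Moreover, for every $\theta^0$ there is $C$ such that $\sum_{k<K}\mathbb E\chi_s(\pi^k)\le C\sqrt K$ for all $K\ge1$.*

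*Proof.* Given in Appendix A. ∎

The second lemma defines a number $p(\pi,\pi')$, which will turn out to be the probability that $\pi$ prevails after a tie with $\pi'$.

**Lemma 2.** *For neighbors $\pi,\pi'$, there is a unique $p=p(\pi,\pi')\in(0,1)$ such that $QH=H$ for some $H$ with slopes $(1-p,p)$. It satisfies $p(\pi',\pi)=1-p$. If $f$ has slopes $(c_+,c_-)$ and $Qf\ge f$, then $pc_+\ge(1-p)c_-$. If $Qf\le f$, the reverse inequality holds.*

*Proof.* Given in Appendix B. ∎

Under Assumption 2, we call neighbors $(\pi,\pi')$ a *critical pair of type $(s,b)$* if $\pi(s)=\pi^*(s)$, $\pi'(s)=b\ne\pi^*(s)$, and both agree with $\pi^*$ on all layers after that of $s$.

**Lemma 3.** *(i) Let Assumption 2 hold, fix $\alpha$ and $M$, and let $N/\sigma^2\to\infty$ in any manner. Every critical pair of type $(s,b)$ satisfies*

$$\log p(\pi',\pi)=-(\kappa_{s,b}+o(1))\frac{NM}{2\alpha}\log\frac N{\sigma^2}.$$

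*(ii) Let $m_h>0$. Let $\alpha\to0$ and $\sigma\to\infty$ with $N$, $M$ and $\beta=2m_hN^2/(\alpha\sigma^2)$ fixed. For all neighbors, $p(\pi,\pi')/p(\pi',\pi)\to e^{\beta(J(\pi')-J(\pi))}$.*

*Proof.* Given in Appendix C. ∎

We now construct the limit distribution. A *ranking* $w$ orders the actions at each state. Let $\mathcal W$ be the set of rankings, and let $\pi_w\in\mathcal D$ select the top actions of $w$. For $g=(s,j)$ with $1\le j<A$, the ranking $wg$ exchanges the actions of ranks $j$ and $j+1$ at $s$. Define a stochastic matrix $\Xi_g$ on $\mathcal W$ by

$$\Xi_g(w,w)=1-\Xi_g(w,wg)=\begin{cases}p(\pi_w,\pi_{wg}),&j=1,\\ 1/2,&j\ge2.\end{cases}$$

Its rows $w$ and $wg$ coincide, so $\Xi_g^2=\Xi_g$.

Take a standard Brownian motion in $\mathbb R^d$ started at $0$, and let $Y$ be obtained by sorting its coordinates in decreasing order within each state. We call $Y_{s,j}-Y_{s,j+1}$ the *gap* $(s,j)$. Brownian motion avoids subspaces of codimension two at positive times, so two gaps never vanish together at such times.

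For $0<r<t$, list the gaps that vanish during $[r,t]$ in time order, omitting immediate repetitions. This gives a finite *word* $g_1\cdots g_m$. Put $\Xi[r,t]=\Xi_{g_1}\cdots\Xi_{g_m}$, with the identity matrix for the empty word.

**Theorem 1.** *Almost surely, the rows of $\Xi[r,1]$ converge as $r\downarrow0$ to a common probability vector $\mu$. Define*

$$\nu(\pi)=\mathbb E\sum_{w:\,\pi_w=\pi}\mu(w),\qquad\pi\in\mathcal D.\tag{5}$$

*Then $\nu(\pi)>0$ for all $\pi\in\mathcal D$, and $\pi^k\Rightarrow\nu$ for every $\theta^0$.*

*Moreover, $\theta^{\lfloor nt\rfloor}/(\varsigma\sqrt n)$ converges in distribution to a continuous process whose sorted version is $Y$. Given $Y$, the ranking of this process is a Markov chain with transition matrices $\Xi[r,t]$.*

*Proof.* Given in Appendix D. ∎

**Remark 1.** In the limit, the receiver noise alone decides when two actions become tied. The transmitted gradients influence only which action wins the tie.

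**Corollary 1.** *Almost surely, every deterministic policy, including the worst one, is an accumulation point of $(\pi^k)$.*

*Proof.* Let $E$ be the event that a given neighborhood of $\pi\in\mathcal D$ is visited infinitely often. Theorem 1 gives $\mathbb P(E)\ge\nu(\pi)$ from every initial point. Hence $\mathbb P(E\mid\theta^0,\dots,\theta^k)\ge\nu(\pi)>0$ for all $k$, and Lévy's zero–one law gives $\mathbb P(E)=1$. ∎

Thus any amount of receiver noise destroys the almost sure convergence of [3], [4]. The gradient norm does not detect this.

**Theorem 2.** *If $J$ is not constant on $\mathcal D$, then for every $\theta^0$ there are $c,C>0$ such that, for all large $K$,*

$$\frac c{\sqrt K}\le\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J(\theta^k)\|^2\le\frac C{\sqrt K}.\tag{6}$$

*Proof.* Given in Appendix E. ∎

**Remark 2.** Theorem 2 needs neither the step size restriction nor the condition $\sigma_h^2\le(N+1)m_h^2$ of [6, Theorem 1]. It shows that the floors in the bounds of [6] are not attained by tabular softmax policies. It also holds for $h\equiv0$, when the controller receives only noise. Its constants are not explicit, so it does not replace those bounds for moderate $K$.

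The quality of the learned policy is measured instead by the optimality gap. By Theorem 1, its expectation has a limit

$$\mathcal E=\lim_{k\to\infty}\mathbb EJ(\pi^k)-\min_{\pi\in\Pi}J(\pi).$$

**Theorem 3.** *Let Assumption 2 hold, and fix any $\alpha>0$ and $M\ge1$. As $N/\sigma^2\to\infty$ in any manner,*

$$\mathcal E=\Big(\frac{\sigma^2}N\Big)^{(\kappa+o(1))\frac{NM}{2\alpha}}.\tag{7}$$

*The same formula holds for $1-\nu(\pi^*)$.*

*Proof.* Given in Appendix F. ∎

**Remark 3.** For fixed $\sigma$, we obtain $\log\mathcal E\sim-\frac{\kappa M}{2\alpha}N\log N$, whereas the floors in [6] decrease polynomially in $N$. For fixed $N$, the algorithm has *diversity order* $\kappa NM/(2\alpha)$, in the sense used for error probabilities in [17].

The logarithm arises because the gradient controls the edge chain on the interval $|x|<\log(N/\sigma^2)$. An error requires crossing this whole interval against the drift, and its two halves contribute $v_+$ and $v_-$.

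**Remark 4.** By Jensen's inequality in (4), fading can only reduce $\kappa$ when $m_h$ is fixed. On the other hand, $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives

$$\kappa_{s,b}\ge\frac{2m_h\Delta_{s,b}}{(m_h^2+\sigma_h^2)\,\mathbb ER_{s,b}^2}.$$

In particular, the exponent in (7) grows linearly with the batch size, however large $\sigma_h^2$ is.

The last theorem treats strong noise and holds for every finite MDP.

**Theorem 4.** *In the regime of Lemma 3(ii), for every $\pi\in\mathcal D$,*

$$\nu(\pi)\to\frac{e^{-\beta J(\pi)}}{\sum_{\pi'\in\mathcal D}e^{-\beta J(\pi')}},\qquad\beta=\frac{2m_hN^2}{\alpha\sigma^2}.$$

*Proof.* Given in Appendix F. ∎

## IV. Numerical Example

We evaluate (4) for $T=0$, one state, and two actions with losses $1$ and $2$.

Without fading, $h\equiv1$, the equations are $1-e^{-2v}=v$ and $e^v-1=2v$. They give $v_+\approx0.797$, $v_-\approx1.256$ and $\kappa\approx2.05$.

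For the Rayleigh channel of [6], we have $m_h=\sqrt{\pi/2}$ and $\mathbb Ee^{th}=1+t\sqrt{2\pi}\,e^{t^2/2}\Phi(t)$, where $\Phi$ is the normal distribution function. The equations become $e^{2v^2}\Phi(-2v)=1/4$ and $e^{v^2/2}\Phi(v)=1$. They give $v_+\approx0.544$, $v_-\approx0.729$ and $\kappa\approx1.27$. A constant gain with the same mean gives $\kappa\approx1.64$, so Rayleigh fading costs about 22% of the exponent.

For an on–off channel with $m_h=1$, the gain equals $1+\sigma_h^2$ with probability $1/(1+\sigma_h^2)$ and is zero otherwise. Rescaling $v$ gives $\kappa\approx2.05/(1+\sigma_h^2)$.

## V. Conclusion

We have shown that over-the-air federated softmax PG produces a random deterministic policy, and we have identified its distribution. The gradient norm vanishes on average whether or not learning takes place. The optimality gap has a floor whose exponent is determined by the two scalar equations (4).

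Theorems 3 and 4 let $k\to\infty$ first and do not bound the time needed to approach the floor. Such bounds remain open, as do extensions to neural policies and to transmit powers that adapt to the size of the gradient.

## Appendix A: Proof of Lemma 1

*Basic estimates.* Given $s_t=s$, the variable $|\mathbf 1\{a_t=a\}-\pi(a|s)|$ has mean $2\pi(a|s)(1-\pi(a|s))$. By (1) and Assumption 1, one step from any $\pi\in\Pi$ therefore satisfies, for each $r\ge0$,

$$\sum_au_{s,a}=0,\qquad\|u\|\le C\sum_i|h_i|,\qquad\mathbb E\big[|u_{s,a}|e^{r\|u\|}\big]\le C_r\pi(a|s)(1-\pi(a|s)).\tag{8}$$

For the same reason, $\|\nabla J\|\le C\sum_s\chi_s$.

Trajectory probabilities are polynomials in $\pi$. Hence $\nabla J$ extends continuously to $\Pi$, and $P$ preserves continuous functions on $\Pi$. Also, the steps from two policies $\pi,\tilde\pi$ can be coupled so that

$$\mathbb E\|u-\tilde u\|\le C\|\pi-\tilde\pi\|.\tag{9}$$

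Call $f:\mathbb R^d\to\mathbb R$ *symmetric* if it is invariant under permutations of the actions at each state. Suppose $f$ is symmetric and $C^2$, with Hessian norm at most $\Theta$. Since $\partial_{s,a}f-\partial_{s,b}f$ vanishes when $\theta_{s,a}=\theta_{s,b}$, it is bounded by $\Theta|\theta_{s,a}-\theta_{s,b}|$ in absolute value. Let $a_s$ be a most likely action at $s$. By (8),

$$\mathbb E\Big|\sum_au_{s,a}\partial_{s,a}f\Big|=\mathbb E\Big|\sum_{a\ne a_s}u_{s,a}(\partial_{s,a}f-\partial_{s,a_s}f)\Big|\le C\Theta\sum_{a\ne a_s}\pi(a|s)\log\frac1{\pi(a|s)}\le C\Theta\chi_s^2.$$

The Taylor remainder has mean at most $\Theta\,\mathbb E\|u\|^2\le C\Theta\sum_s\chi_s^4$. Apply these bounds to $Gf(\theta)=\mathbb Ef(\theta+\varsigma\xi)$, which has the same symmetry and Hessian bound. Since $Pf(\theta)=\mathbb E\,Gf(\theta+u)$, we obtain

$$|Pf-Gf|\le C\Theta\sum_s\chi_s^2.\tag{10}$$

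Only the states on which $f$ depends enter the sum. The same proof applies on a face of $\Pi$, using the logits of the supported actions. Taking $f=\|\theta\|^2$ shows that every stopping time $\tau\le n$ satisfies

$$\mathbb E\|\theta^\tau\|^2\le\|\theta^0\|^2+Cn.\tag{11}$$

*A drift inequality.* Fix $s$, and write $\chi=\chi_s$ and $\bar\chi_n=\frac1n\sum_{k<n}P^k\chi$. For $L\ge1$, let $F(x)=\sqrt{L^2+x^2}$. If the support $I$ of $\pi(\cdot|s)$ has at least two elements, put $x_{ab}=\log(\pi(a|s)/\pi(b|s))$ and

$$f=\sum_{\{a,b\}\subset I}F(x_{ab}),\qquad f_2=\sum_{\{a,b\}\subset I}F''(x_{ab}).$$

We have $F''\le1/L$ and $|(\log F'')'|\le2/L$. The second bound and Taylor's formula give $Gf-f\ge c_0f_2$, with $c_0$ independent of $L$.

If $x\ge0$ is the log-odds of the two most likely actions, then $\chi\le Ce^{-x/4}$ and $Lf_2\ge(1+x^2)^{-3/2}$. Thus $\chi\le CLf_2$. Applying (10) with $\Theta=C/L$ now gives

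$$Pf-f\ge(c_0-C_0\chi)f_2,$$

where $C_0$ is also independent of $L$.

Fix $n$. By (8), the changes of the $x_{ab}$ over $n$ steps have exponential moments bounded uniformly in $\pi^0$. Hence $\mathbb E|f_2(\pi^k)/f_2(\pi^0)-1|\to0$ as $L\to\infty$, uniformly in $\pi^0$ and $k\le n$. Summing the preceding inequality over $n$ steps, we find $L=L(n)$ such that

$$P^nf-f\ge\tfrac14nc_0f_2\quad\text{wherever}\quad\bar\chi_n<\epsilon_0:=\frac{c_0}{2C_0}.\tag{12}$$

*Induction over faces.* Let $\Pi_j$ be the compact invariant set of policies with at most $j$ supported actions at $s$. We show that $\bar\chi_n\to0$ uniformly on $\Pi_j$. For $j=1$, we have $\chi=0$.

Assume the claim for $j-1$. Choose $n$ with $\bar\chi_n<\epsilon_0$ on $\Pi_{j-1}$. By continuity, this also holds on a neighborhood of $\Pi_{j-1}$. On $\Pi_j\setminus\Pi_{j-1}$, the set $\{f>R\}$ lies in that neighborhood for all large $R$.

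Put $U=(f-R)^+$. On $\{f>R\}$, (12) and Jensen's inequality give $P^nU\ge U$. On $\{f\le R\}$, the Gaussian noise gives $P^nU>0=U$.

Suppose that $\lambda$ is an invariant probability measure on $\Pi_j\setminus\Pi_{j-1}$. Under $\lambda$, the variable $\min(U(\pi^n),m)-\min(U(\pi^0),m)$ has mean zero. It is dominated by the integrable variable $|f(\pi^n)-f(\pi^0)|$. Letting $m\to\infty$ gives $\int(P^nU-U)\,d\lambda=0$. Hence $\lambda(f\le R)=0$ for all large $R$, which is impossible.

Since supports are preserved, every invariant probability measure on $\Pi_j$ is therefore carried by $\Pi_{j-1}$. By the induction hypothesis, it integrates $\chi$ to zero. For any initial points $\pi_n\in\Pi_j$, the weak limit points of $\frac1n\sum_{k<n}P^k(\pi_n,\cdot)$ are invariant. This proves the claim for $j$, and $j=A$ gives the first assertion.

*The rate.* Choose $n$ with $\bar\chi_n<\epsilon_0$ on all of $\Pi$. By (12) and $\chi\le CLf_2$, we have $\chi\le C(P^nf-f)$. Telescoping and (11) give

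$$\sum_{k<K}\mathbb E\chi(\pi^k)\le C\sum_{k=K}^{K+n-1}\mathbb Ef(\pi^k)\le C\sqrt K.\qquad∎$$

## Appendix B: Proof of Lemma 2

By (8), the edge chain moves from $x$ to $x+y+\sqrt2\varsigma\xi$, where $\xi$ is an independent standard normal variable and $\mathbb E[|y|e^{r|y|}]\le C_re^{-|x|}$. Let $\varphi(x)=e^{-|x|/2}$. Then $|Qx^\pm-x^\pm|\le C\varphi$. Moreover, $Q\varphi/\varphi\to e^{\varsigma^2/4}>1$ as $|x|\to\infty$. Choose a compact interval $\Gamma$ outside which $Q\varphi\ge(1+c)\varphi$.

Let $\lambda$ be a positive multiple of Lebesgue measure on $[0,1]$, small enough that

$$\tilde Q(x,\cdot)=Q(x,\cdot)-\mathbf 1_\Gamma(x)\lambda(\cdot)$$

has an everywhere positive density. For a large constant $C'$, the bounded positive function $U=1-\varphi+C'$ satisfies $\tilde QU\le U-c\varphi$. Hence $\sum_k\tilde Q^k\varphi$ is bounded.

Since $|\tilde Qx^\pm-x^\pm|\le C\varphi$, the limits $H_\pm=\lim_k\tilde Q^kx^\pm$ exist. They are nonnegative, differ from $x^\pm$ by bounded functions, and satisfy $\tilde QH_\pm=H_\pm$ by dominated convergence. Positivity of the density then gives $H_\pm>0$. Thus $\lambda_\pm=\int H_\pm\,d\lambda>0$ and

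$$QH_\pm=H_\pm+\lambda_\pm\mathbf 1_\Gamma.\tag{13}$$

Set $p=\lambda_+/(\lambda_++\lambda_-)$ and $H=(1-p)H_+-pH_-$. Then $QH=H$, and $H$ has the required slopes.

By Lemma 1, $\mathbb E|x_k|$ is unbounded along the edge chain $(x_k)$. Applying (13) to $H_++H_-$ shows that the expected number of visits to $\Gamma$ is infinite.

Now suppose $Qf\ge f$ and $pc_+<(1-p)c_-$. The bounded function $f_0=f-c_+H_++c_-H_-$ satisfies $Qf_0-f_0\ge c\mathbf 1_\Gamma$. This makes the expected number of visits finite, a contradiction. The reverse comparison follows by considering $-f$. The two comparisons imply uniqueness of $p$, and the function $-H(-x)$ shows that $p(\pi',\pi)=1-p$. ∎

## Appendix C: Proof of Lemma 3

*Part (i).* Here constants do not depend on $N$, $\sigma$ or $x$. Put

$$\varepsilon=\frac{2\alpha}{NM},\qquad W=\log\frac N{\sigma^2}\ge0,\qquad\omega=e^{-|x|}+e^{-W}.$$

Let $\varrho>0$ be the probability of reaching $s$, which is constant along the edge. By (1), the increment of $x$ is $\varepsilon D$, where

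$$D=\sum_{i=1}^Nh_i\sum_{m=1}^MZ_{i,m}+\frac{M\sigma}{\sqrt2}\xi.$$

The $Z_{i,m}$ are i.i.d. Each is distributed as $-(1-q)R_s^*$ with probability $\varrho q$, as $qR_{s,b}$ with probability $\varrho(1-q)$, and is zero otherwise. Define

$$\psi(q,v)=\frac{\log\mathbb E\exp(-vh_1\sum_mZ_{1,m})}{M\varrho\,q(1-q)}.$$

The numerator is smooth and vanishes at $q=0$ and $q=1$. So $\psi$ extends smoothly to $[0,1]\times\mathbb R$, and expansion at the endpoints gives $\psi(1,\cdot)=\psi_+$ and $\psi(0,\cdot)=\psi_-$.

For every $q\in[0,1]$, we have $\psi(q,0)=0$, $\partial_v\psi(q,0)=-m_h\Delta_{s,b}$, $\partial_v^2\psi>0$, and $\psi(q,v)\to\infty$ as $v\to\infty$. By convexity and compactness, there is $V>0$ with $\psi(q,V)>0$ for all $q$. Hence

$$\Lambda(x,v):=\log\mathbb Ee^{-vD}=N\Big[M\varrho\,q(1-q)\psi(q,v)+\tfrac14M^2e^{-W}v^2\Big]\tag{14}$$

has a unique positive root $v^*(x)<V$, which is continuous in $x$.

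We have $-\partial_v\Lambda(x,0)\asymp Ne^{-|x|}$, and $\partial_v^2\Lambda\asymp N\omega$ for $0\le v\le2V$. The derivative of $\Lambda(x,v)/v$ in $v$ equals $\int_0^1t\,(\partial_v^2\Lambda)(x,tv)\,dt$. Therefore, for $0<v\le2V$,

$$\frac{\Lambda(x,v)}v\asymp N\omega\,(v-v^*(x)),\qquad v^*(x)\asymp\min(1,e^{W-|x|}),\tag{15}$$

where the second relation follows by letting $v\downarrow0$ in the first. By (14), $v^*(x)\to v_\pm$ uniformly for $\sqrt W\le\pm x\le W-\sqrt W$.

Fix $\eta\in(0,1)$ and a radius $r_0$ to be chosen below. Set

$$\underline v(x)=(1-\eta)\min_{|y|\le r_0}v^*(x+y),\qquad\overline v(x)=(1+\eta)\max_{|y|\le r_0}v^*(x+y).$$

Their integrals over $\mathbb R$ are $((1\mp\eta)\kappa_{s,b}+o(1))W$, respectively. For $v(\cdot)$ equal to either function, define $f$ by $f(0)=0$ and $f'(x)=\exp(-\varepsilon^{-1}\int_0^xv)$. Since $v(\cdot)$ has exponential tails, $f$ has positive slopes with $c_+/c_-=\exp(-\varepsilon^{-1}\int_{\mathbb R}v)$.

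We claim that, for $r_0$ large and independent of $N$ and $\sigma$, the choice $\underline v$ gives $Qf\ge f$ and the choice $\overline v$ gives $Qf\le f$. We have

$$\frac{f(x+\varepsilon D)-f(x)}{\varepsilon f'(x)}=\int_0^D\exp\Big(-\int_0^zv(x+\varepsilon y)\,dy\Big)dz.\tag{16}$$

Compare this with $(1-e^{-\hat vD})/\hat v$, which results from replacing $v(\cdot)$ by the constant $\hat v=(1\mp\eta)v^*(x)$. The comparison variable has mean $(1-e^{\Lambda(x,\hat v)})/\hat v$.

For $\underline v$, this mean is at least $c\eta\omega v^*(x)$. This follows from (15), the bound $|\Lambda(x,\hat v)|\le CN$, and $1-e^{-z}\ge z/(1+z)$ for $z\ge0$. For $\overline v$, it is at most $-c\eta\omega v^*(x)$, by (15) and $1-e^z\le-z$.

On $\{\varepsilon|D|\le r_0\}$, we have $\underline v\le\hat v$, respectively $\overline v\ge\hat v$, throughout the range of integration. For either sign of $D$, (16) is then at least, respectively at most, the comparison variable.

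On $\{\varepsilon|D|>r_0\}$, (15) shows that $\hat v$ and the values of $v(\cdot)$ in (16) are at most $\min(2V,\,Cv^*(x)e^{2\varepsilon|D|})$, with $C$ independent of $r_0$. Since $\varepsilon\le2\alpha$, the two variables differ by at most $Cv^*(x)D^2e^{(2V+4\alpha)|D|}$. With $V'=2V+4\alpha+2$, the expected error on this event is at most

$$Cv^*(x)e^{-r_0/\varepsilon}\,\mathbb E[\cosh(V'D)-1]\le Cv^*(x)\,\omega\exp\Big(N\Big(C-\frac{r_0M}{2\alpha}\Big)\Big).$$

Here we used $|\Lambda(x,\pm V')|\le CN\omega$, and $e^{CN\omega}-1\le\omega e^{2CN}$ for $\omega\le2$. For large $r_0$, the error is below $c\eta\omega v^*(x)$ for all $N\ge1$. This proves the claim.

Lemma 2 now gives

$$-\frac1\varepsilon\int_{\mathbb R}\overline v\le\log\frac{p(\pi',\pi)}{p(\pi,\pi')}\le-\frac1\varepsilon\int_{\mathbb R}\underline v.$$

In particular, $p(\pi,\pi')\to1$. Letting $W\to\infty$ and then $\eta\downarrow0$ proves (i).

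*Part (ii).* Let $j(x)$ be the value of $J$ along the edge, which is a polynomial in $q=q(x)$. The increment $\zeta$ of $x$ satisfies, uniformly in $x$,

$$\mathbb E\zeta=-2\alpha m_hj'=-\beta\varsigma^2j',\qquad\mathbb E\zeta^2=2\varsigma^2+\mathcal O(\alpha^2),\qquad\mathbb E[|\zeta|^3e^{|\zeta|}]=\mathcal O(\alpha^{3/2}).$$

For $\eta>0$, choose $f$ with $f'=\exp(\beta j\pm\eta q)$. Its second and third derivatives are $\mathcal O(e^{-|x|})$, so Taylor's formula gives

$$Qf-f=\pm\eta\varsigma^2q'f'+\mathcal O(\alpha^{3/2}e^{-|x|}).$$

Since $\varsigma^2\asymp\alpha$ and $q'f'\asymp e^{-|x|}$, the first term determines the sign for small $\alpha$. The slope ratio is $c_+/c_-=\exp(\beta(J(\pi)-J(\pi'))\pm\eta)$. Apply Lemma 2 and let $\eta\downarrow0$. ∎

## Appendix D: Proof of Theorem 1

*Step 1: The matrix products.* Every finite word without immediate repetitions is the word of $[1/2,1]$ with positive probability. Indeed, take a piecewise linear path that crosses the prescribed hyperplanes transversally, one at a time. All nearby paths have the same word, and Wiener measure has full support.

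Choose a word whose subsequences realize every permutation of the ranks at all states. Cycling through all gaps sufficiently often gives such a word, and its matrix product has strictly positive entries. By Brownian scaling, the probability that this word occurs on infinitely many intervals $[2^{-i-1},2^{-i}]$ is positive. By Blumenthal's zero–one law, this probability is one.

Idempotence gives $\Xi[r,t]=\Xi[r,r']\,\Xi[r',t]$ for $r<r'<t$. Thus the convex hull of the rows of $\Xi[r,1]$ decreases as $r\downarrow0$. Each occurrence of the chosen word contracts total variation distances by a fixed factor, so the hull shrinks to a point $\mu$. The word occurs on $[1/2,1]$ with positive probability, and hence $\mathbb E\mu(w)>0$ for every $w$.

*Step 2: Tightness and the sorted process.* Put $X^n(t)=\theta^{\lfloor nt\rfloor}/(\varsigma\sqrt n)$ and $f_n(\theta)=f(\theta/(\varsigma\sqrt n))$. By (8), the largest jump of $X^n$ on a bounded interval tends to zero in probability.

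Fix $\epsilon>0$ and $z\in\mathbb R^d$, and consider the balls of radius $\epsilon$ around the $|\mathcal W|$ permuted copies of $z$. A product of radial cutoff functions gives a symmetric $f$ with values in $[0,1]$, with $f(z)=0$ and $f=1$ outside these balls. Its Hessian is bounded independently of $z$, so $Pf_n-f_n\le C_\epsilon/n$ by (10).

By optional stopping, $X^n$ started at $z$ leaves the union of the balls within time $\delta$ with probability at most $C_\epsilon\delta+o(1)$. A path in this union whose jumps are at most $\epsilon$ stays within $3|\mathcal W|\epsilon$ of its starting point. By the strong Markov property, increments of $X^n$ over vanishing time intervals after bounded stopping times tend to zero in probability. Together with (11), this is Aldous's tightness criterion [18].

Let $X$ be a subsequential limit. It is continuous and starts at $0$. Let $(\mathcal F_t)$ be its filtration. For bounded symmetric $f$ with bounded Hessian, (10) and Lemma 1 give

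$$|P^mf_n-G^mf_n|=\Big|\sum_{k<m}P^k(P-G)G^{m-1-k}f_n\Big|\le\frac Cn\sum_{k<m}\sum_sP^k\chi_s\to0,$$

uniformly in the initial point and in $m\le nt$. Hence the sorted version of $X$ is Markov with respect to $(\mathcal F_t)$ and has the transitions of sorted Brownian motion. We identify it with $Y$.

*Step 3: A martingale at each tie.* Fix $r>0$, a ranking $w$, and $g=(s,j)$. Let $a,b$ be the actions of ranks $j,j+1$ at $s$ under $w$, and put $p=\Xi_g(w,w)$. For $\delta\ge0$, let $O_\delta$ be the open set of points ordered according to $w$ or $wg$ whose gaps other than $g$ exceed $\delta$. Let $\tau_\delta$ be the first time $t\ge r$ with $X(t)\notin O_\delta$.

Suppose $\theta/(\varsigma\sqrt n)\in O_\delta$ with $\delta>0$. If $j=1$, the policy is within $Ce^{-\delta\varsigma\sqrt n}$ of the policy on the edge $(\pi_w,\pi_{wg})$ with the same log-odds. The function $H$ of Lemma 2 is a Lipschitz function plus a bounded one, so its Gaussian smoothing is Lipschitz. By (9), $H(\theta_{s,a}-\theta_{s,b})$ has one-step drift $\mathcal O(e^{-\delta\varsigma\sqrt n})$.

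If $j\ge2$, both actions have probability at most $e^{-\delta\varsigma\sqrt n}$. By (8), the same drift bound holds with $H(x)=x/2$.

Put $x(t)=(X_{s,a}(t)-X_{s,b}(t))/\sqrt2$ and $\hat H(x)=(1-p)x^+-px^-$. For all but countably many $\delta$, the exit time is an almost surely continuous functional of the path $X$. Uniform integrability follows from (11). Passing to the limit, and then letting $\delta\downarrow0$, shows that $\hat H(x(t\wedge\tau_0))$, $t\ge r$, is an $(\mathcal F_t)$-martingale.

*Step 4: The outcome of a tie.* Work on the event $\{X(r)\in O_0\}$ and the interval $[r,\tau_0]$. Here $\tau_0$ is the first time at which a gap other than $g$ vanishes. Let $Z$ be the orthogonal projection of $Y$ onto the hyperplane where gap $g$ is zero.

By Step 2, the pair $(|x|,Z)$ evolves as a reflected Brownian motion and an independent Brownian motion in that hyperplane. Thus $|x|=|x(r)|+B+\ell$, where $(B,Z)$ is a stopped $(\mathcal F_t)$-Brownian motion and $\ell$ increases only when $x=0$. The identity $x=2\hat H(x)+(2p-1)|x|$ gives

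$$x=x(r)+\tilde B+(2p-1)\ell$$

for a continuous martingale $\tilde B$.

Tanaka's formula, with $\operatorname{sgn}0=0$, identifies $\ell$ as the symmetric local time of $x$ at zero and gives $dB=\operatorname{sgn}(x)\,d\tilde B$. The zero set of $x$ has zero Lebesgue measure, and it carries no quadratic variation by the occupation formula. Hence $d\tilde B=\operatorname{sgn}(x)\,dB$, and $(\tilde B,Z)$ is also a stopped Brownian motion. Extend it beyond $\tau_0$ by independent increments.

Harrison and Shepp [11] proved that the displayed equation has a pathwise unique strong solution for $p\in[0,1]$. This solution is skew Brownian motion: a reflected Brownian motion whose excursions from zero receive independent signs, positive with probability $p$. Given $\mathcal F_r$, it is a function of $\tilde B$ and is therefore independent of $Z$.

Let $w(t)$ be the ranking of $X(t)$, which is almost surely defined at each fixed $t>0$. We have proved that

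$$\mathbb P\big(w(t)=\cdot\mid\mathcal F_r,\;Y|_{[r,t]}\big)=\Xi[r,t](w(r),\cdot)\tag{17}$$

on the event that the word of $[r,t]$ has one letter. If the word is empty, (17) holds because the ranking does not change.

*Step 5: Conclusion.* Since $Y$ is Markov with respect to $(\mathcal F_t)$, we may condition on its whole path in (17). The zero sets of the gaps in $[r,t]$ are disjoint compact sets. So each cell of a sufficiently fine dyadic partition of $[r,t]$ has a word of at most one letter. This event is determined by $Y$. Multiplying over the cells and refining the partition proves (17) for all words.

Letting $r\downarrow0$ gives $\mathbb P(w(1)=\cdot\mid Y)=\mu$, and the same argument applies at every positive time. The law of $X$ is therefore determined, and the whole sequence $X^n$ converges. Since $X(1)$ has no ties, $\pi^n\Rightarrow\pi_{w(1)}$, which has the law (5). ∎

## Appendix E: Proof of Theorem 2

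The upper bound follows from Lemma 1 and $\|\nabla J\|^2\le C\sum_s\chi_s$.

For the lower bound, choose neighbors with different values of $J$. Write them as $\pi_w$ and $\pi_{wg}$ with $g=(s,1)$. We use the notation of Appendices B and D with $r=1/2$.

By scaling and Step 1 of Appendix D, $\mathbb P(X(1/2)\in O_0)>0$. From there, gap $g$ accumulates local time before $\tau_0\wedge1$ with positive probability. Hence, for a small $\delta>0$ allowed in Step 3,

$$\mathbb E\big[|x(\tau_\delta\wedge1)|-|x(1/2)|\big]=\mathbb E\,\ell(\tau_\delta\wedge1)>0.$$

Apply the argument of Step 3 to $H_++H_-$, which differs from the absolute value by a bounded function. By (13), its drift while $X^n\in O_\delta$ is

$$(\lambda_++\lambda_-)\mathbf 1_\Gamma+\mathcal O(e^{-\delta\varsigma\sqrt n}).$$

By optional stopping and Theorem 1, for large $n$ the expected number of rounds $k<n$ with $\theta^k/(\varsigma\sqrt n)\in O_\delta$ and $\theta^k_{s,a}-\theta^k_{s,b}\in\Gamma$ is at least $c\sqrt n$. In these rounds, $\pi^k$ is within $o(1)$ of the compact part of the edge corresponding to $\Gamma$.

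The function $P\|\nabla J\|^2$ is continuous on $\Pi$. It is positive on the edge, because $J$ is not constant there and $Q$ has a positive density. It is therefore bounded away from zero in the rounds just counted. Thus $\sum_{k\le n}\mathbb E\|\nabla J(\theta^k)\|^2\ge c\sqrt n$. ∎

## Appendix F: Proofs of Theorems 3 and 4

*Upper bound in Theorem 3.* Let $\delta$ be the largest value of $p(\pi',\pi)$ over all critical pairs. Enumerate the states as $s^1,s^2,\dots$, from the last layer to the first. Start from a ranking whose top policy is $\pi^*$, and apply the matrices of an arbitrary finite word.

We claim that, at every step, the probability of a wrong top action at one or more of $s^1,\dots,s^i$ is at most $(A^i-1)\delta$. This is trivial for $i=0$. Assume it for $i-1$, and let $m_j$ be the current probability that $\pi^*(s^i)$ has rank $j$ at $s^i$. Initially, $m_j=0$ for $j\ge2$. The letters act as follows.

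- A letter belonging to another state leaves every $m_j$ unchanged.
- A letter $(s^i,j)$ with $j\ge2$ replaces $m_j$ and $m_{j+1}$ by their average.
- The letter $(s^i,1)$ changes only $m_1$ and $m_2$. If the top actions in all later layers are optimal, it leaves $\pi^*(s^i)$ at rank two with probability at most $\delta$. Afterwards, therefore, $m_2\le\delta+(A^{i-1}-1)\delta$.

Thus $\max_{j\ge2}m_j\le A^{i-1}\delta$ at every step. Summing over $j\ge2$ and adding the bound for $i-1$ proves the claim.

The claim holds for every word, and $\mu$ is the limit of any row of $\Xi[r,1]$. Hence

$$1-\nu(\pi^*)\le A^{|\mathcal S|}\delta.$$

*Lower bound in Theorem 3.* Choose $(s,b)$ with $\kappa_{s,b}=\kappa$. Let $\pi'$ agree with $\pi^*$ except that $\pi'(s)=b$. The word of $[1/2,1]$ equals $(s,A-1)\cdots(s,1)$ with a probability $c>0$ that depends only on $|\mathcal S|$ and $A$.

Given $Y$, the claim shows that the top policy at time $1/2$ is $\pi^*$ with probability at least $1-A^{|\mathcal S|}\delta$. The letters before the last then bring $b$ to rank two with probability at least $2^{-A}$. The last letter moves it to the top with probability $p(\pi',\pi^*)$. Therefore

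$$1-\nu(\pi^*)\ge c\,2^{-A}(1-A^{|\mathcal S|}\delta)\,p(\pi',\pi^*).$$

By Lemma 3(i), both bounds have the form (7).

Finally, under Assumption 2, $\pi^*$ minimizes $J$ on $\Pi$, and every other deterministic policy is strictly worse. Hence

$$\mathcal E=\sum_{\pi\in\mathcal D}\nu(\pi)\big(J(\pi)-J(\pi^*)\big)\asymp1-\nu(\pi^*),$$

with constants depending only on the MDP. ∎

*Proof of Theorem 4.* The law of $Y$ does not depend on the parameters of the algorithm. For fixed $Y$, the convergence in Step 1 of Appendix D is uniform when the numbers $p(\pi,\pi')$ range over a compact subset of $(0,1)$. Hence $\mu$ is continuous in these numbers, and so is $\nu$ by dominated convergence.

At the limiting values given by Lemma 3(ii), the probability vector proportional to $e^{-\beta J(\pi_w)}$ is invariant under every $\Xi_g$. It is then invariant under every $\Xi[r,1]$, and so it equals $\mu$. Each deterministic policy is the top policy of the same number of rankings, which gives the stated formula. ∎
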